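# A short proof of the worst-case bounds of generalized FISTA and FPGM-OCG

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Kim and Fessler's worst-case bounds for the generalized fast proximal gradient method (GFPGM) and for its instance FPGM-OCG. The proof uses a single inequality for the proximal gradient step, found by evaluating the smooth term at a reflected point. A telescoping sum of this inequality bounds both the cost function and the composite gradient mapping. A counting argument then gives the FPGM-OCG bounds in a slightly sharper form. The same sum shows that FISTA has the rate $O(1/N^{3/2})$ for the smallest composite gradient mapping among its proximal iterates.

## 1 Introduction

The fast iterative shrinkage/thresholding algorithm (FISTA) [1] applies Nesterov's acceleration [9] to composite convex minimization. Kim and Fessler [4] embedded it in a family of methods, GFPGM, and bounded the cost function and the composite gradient mapping of every member [4, Thms. 3 and 4]. Their main result [4, Thm. 5] states that one member, FPGM-OCG, decreases these two quantities at the rates $O(1/N^2)$ and $O(1/N^{3/2})$, with leading constants $4$ and $2\sqrt6$.

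The proofs in [4] construct feasible points for the semidefinite duals of two relaxed performance estimation problems [3]. Kim and Fessler later replaced that step by a telescoping sum [5, Sec. 7.1], and Chen and Zhang [2, Lemma 4.1] gave a similar argument. To our knowledge, this is the simplest existing route to the theorem. Besides the sum, it needs:

- the proximal gradient inequality of [1], and a further descent step at the last iterate;
- a separate lemma on the monotonicity of the gradient mapping norm;
- the equivalence of two forms of GFPGM, proved by induction in [4, Apps. B and C];
- an estimate for the FPGM-OCG parameters, proved by expanding a double sum in [4, App. E].

This paper keeps the classical telescoping idea and simplifies the rest of the proof. One inequality replaces the first two items, a substitution replaces the third, and a count replaces the fourth. We obtain all of [4, Thms. 3, 4 and 5] without assuming any result from [4].

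Sec. 2 states the problem and the methods. Sec. 3 proves the bounds for GFPGM, and Sec. 4 proves those for FPGM-OCG. Sec. 5 compares the proof with earlier ones and derives the bound for FISTA. Sec. 6 concludes.

## 2 Problem and methods

The problem is

$$
\min_{x\in\mathbb R^d}\ \{F(x):=f(x)+\phi(x)\}, \tag{M}
$$

where

- $f:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient, with $L>0$;
- $\phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex;
- $F$ has a minimizer $x_*$, and the initial point satisfies $\|x_0-x_*\|\le R$.

The proximal gradient step and the composite gradient mapping are

$$
p(y):=\arg\min_x\Big\{\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2+\phi(x)\Big\},
\qquad G(y):=L\,(y-p(y)).
$$

We use two elementary facts. Convexity and the Lipschitz condition give, for all $v,w$,

$$
0\le f(w)-f(v)-\langle\nabla f(v),w-v\rangle\le\frac L2\|w-v\|^2, \tag{2.1}
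$$

and the optimality condition for $p(v)$ is

$$
G(v)-\nabla f(v)\in\partial\phi(p(v)). \tag{2.2}
$$

Dividing $f$ and $\phi$ by $L$ makes the Lipschitz constant $1$, leaves $p$ unchanged, and divides $F$ and $G$ by $L$. **We therefore take $L=1$ in all proofs.**

The methods of [4] depend on parameters $t_0,\dots,t_{N-1}$ satisfying

$$
t_0=1,\qquad t_i>0,\qquad t_i^2\le T_i:=\sum_{l=0}^i t_l. \tag{2.3}
$$

> **Algorithm GFPGM**
>
> Input: $x_0\in\mathbb R^d$, $y_0=x_0$, and parameters satisfying (2.3).
>
> For $i=0,\dots,N-1$:
>
> $$x_{i+1}=p(y_i),$$
>
> $$y_{i+1}=x_{i+1}+\frac{(T_i-t_i)t_{i+1}}{t_iT_{i+1}}(x_{i+1}-x_i)+\frac{(t_i^2-T_i)t_{i+1}}{t_iT_{i+1}}(x_{i+1}-y_i)\quad\text{if } i<N-1.$$

FISTA is the case

$$
t_0=1,\qquad t_i=\frac{1+\sqrt{1+4t_{i-1}^2}}2\quad(i\ge1). \tag{2.4}
$$

This recursion gives $t_i^2=t_{i-1}^2+t_i$ and $t_i\ge t_{i-1}+\frac12$, and hence

$$
T_i=t_i^2\ge\frac{(i+2)^2}4. \tag{2.5}
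$$

FPGM-OCG follows FISTA for half of the iterations and then lets the parameters decrease.

> **Algorithm FPGM-OCG**
>
> Let $m=\lfloor N/2\rfloor$. Run GFPGM with $t_i$ given by (2.4) for $0\le i<m$, and with
>
> $$t_i=\frac{N-i+1}2\quad\text{for } m\le i\le N-1.$$

The bounds below involve

$$
\Omega_N:=\{y_0,\dots,y_{N-1},x_N\},
\qquad
S_N:=\sum_{i=0}^{N-1}(T_i-t_i^2)+T_{N-1}.
$$

## 3 Worst-case analysis of GFPGM

### 3.1 An inequality for the proximal gradient step

Our one lemma controls the composite gradient mapping at both ends of a step.

**Lemma 1.** *Let $y\in\mathbb R^d$, $x=p(y)$ and $u\in\operatorname{dom}\phi$. Then*

$$
F(x)-F(u)+\frac{\|G(y)\|^2+\|G(x)\|^2}{2L}\le\langle G(y),y-u\rangle. \tag{3.1}
$$

*Proof.* Write $g=G(y)=y-x$ and $h=G(x)=x-p(x)$. The point $x+h$ is the reflection of $p(x)$ through $x$. Three uses of (2.1) give

$$
\begin{aligned}
f(x)+\langle\nabla f(x),h\rangle\le f(x+h)
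&\le f(y)+\langle\nabla f(y),x+h-y\rangle+\tfrac12\|g-h\|^2\\
&\le f(u)+\langle\nabla f(y),x+h-u\rangle+\tfrac12\|g-h\|^2.
\end{aligned}
$$

By (2.2), $s:=g-\nabla f(y)\in\partial\phi(x)$ and $s':=h-\nabla f(x)\in\partial\phi(x-h)$. Thus $\phi(x)\le\phi(u)+\langle s,x-u\rangle$ and $\langle s',h\rangle\le\phi(x)-\phi(x-h)\le\langle s,h\rangle$, so

$$
\phi(x)+\langle h-\nabla f(x),h\rangle\le\phi(u)+\langle g-\nabla f(y),x+h-u\rangle.
$$

When we add the two displays, the gradients of $f$ cancel:

$$
F(x)+\|h\|^2\le F(u)+\langle g,x+h-u\rangle+\tfrac12\|g-h\|^2.
$$

Since $x=y-g$, the right side equals $F(u)+\langle g,y-u\rangle-\frac12\|g\|^2+\frac12\|h\|^2$. This proves (3.1). ∎

### 3.2 Bounds on the cost function and the composite gradient mapping

Summing Lemma 1 over the iterations yields [4, Thms. 3 and 4] together.

**Theorem 1.** *For problem (M) and every $N\ge1$, the iterates of GFPGM satisfy*

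$$
F(x_N)-F(x_*)\le\frac{LR^2}{2T_{N-1}}, \tag{3.2}
$$

$$
\min_{0\le i\le N}\|G(x_i)\|\le\min_{x\in\Omega_N}\|G(x)\|\le\frac{LR}{\sqrt{S_N}}. \tag{3.3}
$$

*Proof.* For $0\le i<N$, put $g_i=G(y_i)=y_i-x_{i+1}$ and $z_i=x_i+\frac{T_i}{t_i}(y_i-x_i)$. Then $z_0=x_0$. For $i<N-1$, substituting the update for $y_{i+1}$ gives

$$
z_{i+1}=x_{i+1}+\Big(\frac{T_i}{t_i}-1\Big)(x_{i+1}-x_i)+\Big(t_i-\frac{T_i}{t_i}\Big)(x_{i+1}-y_i)=z_i-t_ig_i. \tag{3.4}
$$

Set $z_N=z_{N-1}-t_{N-1}g_{N-1}$ as well.

Let $\delta_i=F(x_i)-F(x_*)$. Apply (3.1) at $y=y_i$, with weight $2T_{i-1}$ for $u=x_i$ and weight $2t_i$ for $u=x_*$. (For $i=0$ we have $T_{-1}=0$, and the terms with this weight are omitted.) Since $T_iy_i-T_{i-1}x_i=t_iz_i$, the sum is

$$
\begin{aligned}
2T_i\delta_{i+1}-2T_{i-1}\delta_i+T_i\big(\|g_i\|^2+\|G(x_{i+1})\|^2\big)
&\le2t_i\langle g_i,z_i-x_*\rangle\\
&=\|z_i-x_*\|^2-\|z_{i+1}-x_*\|^2+t_i^2\|g_i\|^2.
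\end{aligned}
$$

Summing over $i$ gives

$$
2T_{N-1}\delta_N+\sum_{i=0}^{N-1}(T_i-t_i^2)\|G(y_i)\|^2+\sum_{i=0}^{N-1}T_i\|G(x_{i+1})\|^2\le R^2. \tag{3.5}
$$

Every term on the left is nonnegative. The first term gives (3.2). The terms at $y_0,\dots,y_{N-1}$ and the term $T_{N-1}\|G(x_N)\|^2$ have total weight $S_N$, which gives the second inequality in (3.3). Finally, (3.1) with $y=y_i$ and $u=x_{i+1}$ reads $\|G(x_{i+1})\|\le\|G(y_i)\|$, which gives the first. ∎

### 3.3 Related work of Lemma 1 and Theorem 1

Lemma 1 contains three known results.

- Without the term $\|G(x)\|^2$, it is the inequality of Beck and Teboulle [1, Lemma 2.3].
- For $u=x$, it is the norm monotonicity in [4, Lemma 1].
- For $u=y$, it is the convex case of the refined descent inequality of Zhang and Zhang [12, Lemma 3.1]; see also [2, Thm. 3.2] and [11].

Comparing the two bounds in (2.1) at an auxiliary point is the device behind the usual proof of cocoercivity [10, Thm. 2.1.5]. Our choice of point, $2x-p(x)$, makes the gradient terms cancel against (2.2). As a result, neither cocoercivity nor nonexpansiveness of the proximal map has to be established.

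The sequence $z_i$ and the weights in the telescoping sum are standard in the analysis of accelerated methods [1, 9]. They are used for GFPGM in [2, 4, 5]. Without its last sum, (3.5) follows from [5, Eq. (7.4)].

## 4 Worst-case analysis of FPGM-OCG

It remains to check (2.3) for FPGM-OCG and to estimate $T_{N-1}$ and $S_N$. The next theorem contains [4, Thm. 5].

**Theorem 2.** *For problem (M) and every $N\ge2$, the iterates of FPGM-OCG satisfy*

$$
F(x_N)-F(x_*)\le\frac{4LR^2}{(N+2)^2}, \tag{4.1}
$$

$$
\min_{0\le i\le N}\|G(x_i)\|\le\min_{x\in\Omega_N}\|G(x)\|\le\frac{2\sqrt6\,LR}{(N+2)^{3/2}}. \tag{4.2}
$$

*The bounds of [4], namely $\frac{4LR^2}{N(N+4)}$ in (4.1) for $N\ge1$ and $\frac{2\sqrt6LR}{N\sqrt{N-2}}$ in (4.2) for $N\ge3$, also hold.*

*Proof.* Let $N\ge2$, $a=N-m+1$ and $b=m+1$, so that $a+b=N+2$ and $2\le b\le a\le b+1$. By (2.5), $T_i=t_i^2$ for $i<m$, and $T_{m-1}\ge b^2/4$. For $i\ge m$, the numbers $2t_i$ are $a,a-1,\dots,2$. Hence $t_i^2-t_i\le(t_i-\frac12)^2\le b^2/4\le T_{i-1}$ for these $i$, and (2.3) holds.

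The terms of $S_N$ with $i<m$ vanish, so

$$
S_N=\Big(\sum_{i=m}^{N-1}T_i+T_{N-1}\Big)-\sum_{i=m}^{N-1}t_i^2.
$$

The parentheses contain $a$ partial sums. All of them include $t_0,\dots,t_{m-1}$, and for $i\ge m$ exactly $N-i+1=2t_i$ of them include $t_i$. Therefore

$$
S_N=aT_{m-1}+\sum_{i=m}^{N-1}t_i^2. \tag{4.3}
$$

For $a\ge2$ we have $\sum_{j=2}^aj\ge a^2/2$ and $\sum_{j=2}^aj^2\ge a^3/3$. Thus

$$
4T_{N-1}\ge b^2+2\sum_{j=2}^aj\ge a^2+b^2\ge\frac{(N+2)^2}2,
$$

$$
4S_N\ge ab^2+\frac{a^3}3=\frac{(a+b)^3+(a-b)^3}6\ge\frac{(N+2)^3}6.
$$

Thm. 1 now gives (4.1) and (4.2). These imply the bounds of [4], except for the cost bound at $N=1$. In that case $T_0=1$, and (3.2) gives $F(x_1)-F(x_*)\le R^2/2\le4R^2/5$. ∎

## 5 Discussion

### 5.1 Comparison with earlier proofs

Table 1 compares the proof above with the earlier route described in Sec. 1. That route takes the telescoping sum from [5] or [2] and the remaining steps from [2, 4].

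| Step | Earlier route | This paper |
|---|---|---|
| One-step inequality | [1, Lemma 2.3] | Lemma 1 |
| Norm monotonicity | Separate result, using cocoercivity and nonexpansiveness [2, Thm. 3.1] | Lemma 1 with $u=x$ |
| Term at $x_N$ | Further descent step [5, Sec. 7.1] | Already in (3.5) |
| Recursion for $z_i$ | Inductions through the step coefficients [4, Apps. B and C] | Substitution (3.4) |
| Summation | Telescoping | Telescoping |
| Estimate of $S_N$ | Expansion of a double sum [4, App. E] | Count (4.3) |

**Table 1.** Steps in the proof of the FPGM-OCG bounds.

The argument in [5] also allows backtracking. Ours concerns the fixed step $1/L$, which is the setting of [4].

### 5.2 A bound on the composite gradient mapping of FISTA

For FISTA, $S_N=T_{N-1}$, so (3.3) gives only the rate $O(1/N)$. Kim and Fessler asked whether a better bound holds [5, footnote 3]. The rate $O(1/N^{3/2})$ is known when $\phi=0$ [6, Thm. 6] and for variants with shorter steps [7, 8]. The last sum in (3.5) gives this rate for FISTA with the step $1/L$, at the points $x_i$.

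**Corollary 1.** *For problem (M) and every $N\ge1$, the iterates of FISTA satisfy*

$$
\min_{1\le i\le N}\|G(x_i)\|\le\frac{2\sqrt3\,LR}{(N+1)^{3/2}}.
$$

*Proof.* Keep only the last sum in (3.5). By (2.5), its total weight is at least $\frac14\sum_{j=2}^{N+1}j^2\ge(N+1)^3/12$. ∎

The corollary does not bound the minimum over $\Omega_N$ or the value at the final iterate. Moreover, FISTA computes $G(y_i)$ as it runs, whereas evaluating $G(x_i)$ takes an additional proximal gradient step.

## 6 Conclusion

This paper derived the worst-case bounds of GFPGM and FPGM-OCG from one proximal gradient inequality, one telescoping sum and one count. The proof slightly sharpens the FPGM-OCG bounds and gives an $O(1/N^{3/2})$ bound for the best proximal iterate of FISTA. We do not claim that the constants are tight.
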